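# Polylogarithmic Accuracy Bounds for Moreau–Yosida Unadjusted Langevin Sampling with Skewed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the discretization bias of the Moreau–Yosida unadjusted Langevin algorithm (MYULA) can be made smaller than every power of the step size by changing only the law of its noise. Let $\pi\propto e^{-f-g}$, with $f$ smooth and $m$-strongly convex, $\operatorname{tr}\nabla^2f\le\tau_f$, and $g$ convex and $G$-Lipschitz. The modified chain has exactly the mean increment of MYULA, uses one gradient and one proximal evaluation per step, and has no memory, inner loop or acceptance step. Its invariant law is within $O(e^{-c/\sqrt h})$ of the smoothed target, uniformly in the smoothing parameter. It reaches accuracy $\varepsilon$ in total variation and in $\sqrt m\,W_2$ after $\widetilde O((\tau_f+G^2)/m)$ iterations, with polylogarithmic dependence on $\varepsilon^{-1}$. The same bounds hold with bounded stochastic subgradients. From a warm start, a Poincaré inequality and gradient moments can replace both convexity and smoothness. Finally, we prove that some noise law removes the bias entirely for all convex $G$-Lipschitz potentials if and only if $hdG^2\le1$.

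## 1 Introduction

Consider a composite target
$$
\pi(\mathrm dx)\propto e^{-f(x)-g(x)}\,\mathrm dx,\qquad x\in\mathbb R^d,
$$
with a smooth strongly convex part $f$ and a convex Lipschitz part $g$. MYULA [6] iterates
$$
X_{n+1}=X_n-h\nabla(f+g_\lambda)(X_n)+\sqrt{2h}\,\zeta_{n+1},\tag{1.1}
$$
where $g_\lambda$ is the Moreau envelope of $g$ and the $\zeta_n$ are independent standard Gaussians. Xin and Zhang [22] prove that its stationary bias is $\widetilde O(h)$ and deduce an $\widetilde O(\varepsilon^{-1})$ iteration bound.

Their analysis writes the stationary error exactly in terms of two fluxes. The vector flux $H$ measures the difference between the law at the end of the Gaussian substep and the average law along that substep. The matrix flux $E$ is created by the drift substep. Both depend on how an increment is produced, and neither is determined by its mean. This suggests a question: **is there a centered noise law in (1.1) for which both errors disappear?**

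Independent, identically distributed noise cannot achieve this. For the potential $ax^2/2$ and noise variance $\sigma^2$, the stationary variance is $\sigma^2/(a(1-ah/2))$. No choice of $\sigma$ makes this $1/a+o(h)$ for two different values of $a$. We therefore let the noise law depend on the gradient that has just been evaluated.

### 1.1 Contribution

We study the following step. Given the current gradient $b$, draw a standard Gaussian vector $\xi$. With probability $\min\{1/2,\sqrt h\langle\xi,b\rangle_+\}$, reflect it in the hyperplane orthogonal to $b$. Then move with velocity $\sqrt h\,\xi$ for an exponential time of mean one. A small explicit recentering, given in Section 2.2, makes the mean increment exactly $-hb$, so the chain has the form (1.1).

Put $\tau_f=\sup_x\operatorname{tr}\nabla^2f(x)$ and $R^2=\tau_f+G^2$, and let $L_f$ be the Lipschitz constant of $\nabla f$. For $hR^2\le c$, Theorem 3.3 bounds the stationary bias relative to $\pi_\lambda\propto e^{-f-g_\lambda}$ by
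$$
\frac{C}{(mh)^2}\exp\left(-c\min\left\{\frac1{hR^2},\frac1{\sqrt{hL_f}}\right\}\right).
$$
Neither the bound nor the step restriction involves $\lambda$. Theorem 3.4 then gives accuracy $\varepsilon$ for the original target after
$$
N=\widetilde O\!\left(\frac{\tau_f+G^2}{m}\right)
$$
iterations, from any initial law with finite second moment. For a fixed model and initialization, $N=O(\log^3(1/\varepsilon))$.

Two further theorems describe the scope of the construction. Theorem 3.5 gives polylogarithmic accuracy from a warm start for locally Lipschitz, possibly nonconvex potentials. It assumes only a Poincaré inequality and a moment bound for the gradient under the target. Theorem 3.6 considers all possible noise laws and finds the exact range of step sizes at which the bias can be zero.

**Proof strategy.** A path stopped at an exponential time ends in its own normalized occupation law, so no analogue of $H$ arises. If the drift is carried by the law of the direction, there is no drift substep and no analogue of $E$. Together these facts give an exact stationary identity for a signed kernel (Section 4.2). Our kernel differs from that one by a Gaussian tail. A coupling that contracts at rate $cmh$, without any curvature bound on $g$, converts this one-step residual into a bias bound (Sections 4.3 and 5). For the converse, a variational argument shows that every exact noise law is affine in the gradient, and positivity then limits the step size (Section 6).

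### 1.2 Related Work

**MYULA and other unadjusted schemes.** The accuracy dependence for MYULA was reduced to $\widetilde O(\varepsilon^{-2})$ for structured penalties in [20], to $\widetilde O(\varepsilon^{-4/3})$ in [21], and to $\widetilde O(\varepsilon^{-1})$ in [22]. For smooth potentials, Pedrotti and Whalley [16] prove a first-order bias bound whose order is attained by Gaussian targets. Averaged noise and postprocessing give second order when more derivatives are available [13, 18], and midpoint methods are analyzed in [5]. The implicit midpoint rule is exact for quadratic potentials, but its bounds for composite targets are polynomial in $h$ [19]. We know of no earlier chain of the form (1.1) whose bias decays faster than every power of $h$ on the class considered here, even for $g=0$.

**Skewed increments and velocity jumps.** Skewing a symmetric increment by the gradient is the idea of the Barker proposal [14]. Its unadjusted version has weak order one [12]. Our reflection is that of the bouncy particle sampler [2, 17]. Lemma 4.4 is a form of the invariance condition for velocity-jump processes [9], with the velocity redrawn at a constant rate. In dimension one, the exact rule of Theorem 3.6 is a zig-zag process observed at the times of its thinning clock. The tolerance of such processes to stochastic gradients is also known [1]. We do not claim these ingredients as new.

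Those samplers carry a velocity and need valid bounds on an event rate along each segment. Here the state is the position alone, the clock is fixed, and the gradient may be unbounded. Our contributions are the resulting Euler-type chain, its nonasymptotic analysis without smoothness of $g$, and the sharp exactness threshold. The coupling in Section 5 follows the concave-distance method of Eberle and Majka [7].

**High-accuracy proximal samplers.** Polylogarithmic accuracy is known for algorithms that solve an inner sampling problem at every iteration. For the present class, Fan, Yuan and Chen [8] obtain $\widetilde O((L_f\sqrt d+G^2)/m)$ iterations using approximate rejection sampling. Related results cover Lipschitz losses [10], stochastic gradients [4] and composite targets [15]. The dimension dependence for smooth potentials is reduced further in [11].

Our bound replaces $L_f\sqrt d$ in [8] by $\tau_f$. This is an improvement when $\tau_f\ll L_f\sqrt d$ and a loss when $\tau_f\asymp L_fd$, so we do not claim the best query complexity in every regime. The results of [4, 8] assume a global Hölder bound on the gradient, which Theorem 3.5 does not need.

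## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\varphi$ for the standard Gaussian density on $\mathbb R^d$, and $\mathcal P_2$ for the laws with finite second moment. For a signed measure, $\|\cdot\|_1$ is the total mass of its variation. Set
$$
\mathrm{TV}(\mu,\nu)=\tfrac12\|\mu-\nu\|_1,\qquad 
\mathsf d(\mu,\nu)=\mathrm{TV}(\mu,\nu)+\sqrt m\,W_2(\mu,\nu).
$$
The letters $c,C$ denote positive universal constants whose values may vary, and $\widetilde O$ hides logarithmic factors only.

### 2.1 Moreau regularization

For convex $G$-Lipschitz $g$ and $\lambda>0$, let $g_\lambda(x)=\min_y\{g(y)+|x-y|^2/(2\lambda)\}$. This function is convex, $G$-Lipschitz and differentiable, and
$$
\nabla g_\lambda=\lambda^{-1}(I-\operatorname{prox}_{\lambda g}),\qquad 0\le g-g_\lambda\le G^2\lambda/2.\tag{2.1}
$$
We also allow $\lambda=0$, with $g_0=g$.

### 2.2 Skewed directions

Let $\xi\sim N(0,I_d)$ and $\alpha\sim\mathrm{Unif}(0,1)$ be independent. For $p\in\mathbb R^d$, define
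$$
\xi^p=\begin{cases}\xi-2\langle\xi,p\rangle p/|p|^2,&\text{if }\alpha<\min\{1/2,\langle\xi,p\rangle\},\\ \xi,&\text{otherwise,}\end{cases}
\qquad V(p)=\xi^p-\vartheta(|p|)\,p,\tag{2.2}
$$
where
$$
\vartheta(s)=\mathbb P(s|\xi_1|>1/2)\le e^{-1/(8s^2)}.
$$
No reflection occurs on $\{\alpha\ge1/2\}$, whatever the value of $p$. We also put
$$
\omega(s)=3s\,e^{-1/(8s^2)},\qquad\omega(0)=0.
$$

### 2.3 Euler rules

An *Euler rule with step $h>0$* is a Borel family $(K_b)_{b\in\mathbb R^d}$ of probability laws on $\mathbb R^d$ with finite first moments and
$$
\int z\,K_b(\mathrm dz)=-hb.
$$
For a potential $U$, it defines the chain $X'=X+Z$ with $Z\sim K_{\nabla U(X)}$. The rule is *exact for $U$* if this chain preserves the probability density proportional to $e^{-U}$. Classical MYULA applies the rule $K_b=N(-hb,2hI_d)$ to $f+g_\lambda$.

## 3 Moreau–Yosida Langevin Sampling with Skewed Noise

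### 3.1 Problem formulation and assumptions

**Assumption 3.1 (Smooth component).** The function $f$ is $C^2$, with $mI\preceq\nabla^2f\preceq L_fI$ for some $m>0$. Set $\tau_f=\sup_x\operatorname{tr}\nabla^2f(x)$. After decreasing $L_f$ if necessary, $L_f\le\tau_f$.

**Assumption 3.2 (Nonsmooth component and oracle).** The function $g$ is convex and $G$-Lipschitz, with $G>0$. For a fixed $\lambda\ge0$, a query at $x$ returns
$$
b(x)=\nabla f(x)+\gamma(x),\qquad |\gamma(x)|\le G,\qquad\mathbb E\gamma(x)\in\partial g_\lambda(x).
$$
Any randomness in $\gamma$ is jointly measurable with $x$ and is drawn afresh at each query.

The MYULA oracle is the deterministic choice $\gamma=\nabla g_\lambda$. The case $\lambda=0$ covers subgradients and their bounded unbiased estimates.

Write $\pi_\lambda\propto e^{-f-g_\lambda}$ and $R^2=\tau_f+G^2$, so that $R^2\ge md$. By [20, Proposition 5.9], $\sqrt m\,W_2(\pi_\lambda,\pi)\le G^2\lambda/4$. By (2.1), $\pi_\lambda\ge e^{-G^2\lambda/2}\pi$. Hence
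$$
\mathsf d(\pi_\lambda,\pi)\le G^2\lambda.\tag{3.1}
$$

The algorithm is
$$
X_{n+1}=X_n+\sqrt h\;T_{n+1}\,V_{n+1}\!\big(\sqrt h\,b(X_n)\big),\tag{3.2}
$$
where the $T_n$ are exponential with mean one, the $V_n$ are copies of (2.2), and all are independent. We denote its kernel by $Q$ and the law of $X_n$ by $\mu_n$. By Lemma 4.1 below, the conditional mean of the increment is $-hb(X_n)$. Thus (3.2) is an Euler rule.

### 3.2 Main results

**Theorem 3.3 (Bias at fixed smoothing).** Let Assumptions 3.1 and 3.2 hold. Suppose that $\ell\ge1$ and
$$
h\,(R^2\ell+L_f\ell^2)\le c.\tag{3.3}
$$
Then $Q$ has a unique invariant law $\widehat\pi$ in $\mathcal P_2$, and
$$
\mathsf d(\widehat\pi,\pi_\lambda)\le C(mh)^{-2}e^{-\ell}.\tag{3.4}
$$
Moreover, for every $\mu_0\in\mathcal P_2$ and $N\ge0$,
$$
\mathsf d(\mu_N,\pi_\lambda)\le C(mh)^{-2}e^{-\ell}+Ce^{-cmhN}\Big(1+h^{-1/2}W_2(\mu_0,\pi_\lambda)\Big).\tag{3.5}
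$$

The largest $\ell$ allowed by (3.3) gives the bound displayed in Section 1.1.

**Theorem 3.4 (End-to-end complexity).** Let Assumptions 3.1 and 3.2 hold, let $0<\varepsilon\le1$, and put $\ell_\varepsilon=\log(eR^2/(m\varepsilon))$. Choose
$$
0\le\lambda\le\frac{\varepsilon}{3G^2},\qquad h=\frac{c_0}{R^2\ell_\varepsilon+L_f\ell_\varepsilon^2},
$$
with a sufficiently small universal $c_0>0$. For every $\mu_0\in\mathcal P_2$, we have $\mathsf d(\mu_N,\pi)\le\varepsilon$ whenever
$$
N\ge C\,\frac{R^2\ell_\varepsilon+L_f\ell_\varepsilon^2}{m}\Big[\ell_\varepsilon+\log\big(1+\sqrt m\,W_2(\mu_0,\pi)\big)\Big].\tag{3.6}
$$

The next theorem concerns the same update but does not use Assumptions 3.1 and 3.2.

**Theorem 3.5 (Without convexity or smoothness).** Let $U$ be locally Lipschitz, and suppose that the probability law $\pi\propto e^{-U}$ satisfies the Poincaré inequality $\operatorname{Var}_\pi w\le m^{-1}\int|\nabla w|^2\mathrm d\pi$. Let the oracle satisfy $\mathbb Eb(x)=\nabla U(x)$ almost everywhere. Let $\mu_0\le M\pi$ and $0<\varepsilon\le1$. Suppose that $S\ge\sqrt m$ and an integer $k$ satisfy
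$$
k\ge C\log\frac{eMS^2}{m\varepsilon},\qquad\int\mathbb E|b(x)|^{2k+1}\,\pi(\mathrm dx)\le S^{2k+1}.
$$
Then (3.2), with $h=1/(8kS^2)$ and $N=\lceil8k^2S^2/m\rceil$, gives $\mathrm{TV}(\mu_N,\pi)\le\varepsilon$.

For example, if $|b(X)|$ has stretched-exponential tails when $X\sim\pi$, then $S$ can be taken polynomial in $k$, and $N$ is polylogarithmic in $M/\varepsilon$.

**Theorem 3.6 (Exactness threshold).**

**(a)** Let $0<G<\infty$. There is an Euler rule with step $h$ that is exact for every convex $G$-Lipschitz $U$ with $\int e^{-U}<\infty$ if and only if
$$
hdG^2\le1.
$$
In that range, one rule is exact for all such $U$, convex or not. It remains exact when $\nabla U$ is replaced by an unbiased estimate of norm at most $G$.

**(b)** Let $0<m<L<\infty$. No Euler rule, with any step $h>0$, is exact for every smooth $U$ with $mI\preceq\nabla^2U\preceq LI$.

**Remark 3.7 (Parameter dependence).** The iteration bound of [22] has $R^2/(m\varepsilon)$ as one of its terms, up to a constant. Theorem 3.4 replaces the factor $1/\varepsilon$ by logarithms and removes the other terms. Theorem 3.6(b) shows that no noise law can make the bias zero on the whole class when $m<L_f$. For Lipschitz potentials, zero bias forces $h\le1/(dG^2)$, while Lemma 4.5 gives a one-step residual $2e^{-k}$ at the dimension-free step $h=1/(8kG^2)$.

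## 4 Proof of the Main Results

We first state the estimates that we need and bound the stationary residual. Theorems 3.3–3.5 follow from these. Theorem 3.6 is proved in Section 6.

### 4.1 The analytic estimates

**Lemma 4.1 (Direction estimates).** For all $p,p'\in\mathbb R^d$:

1. $\mathbb EV(p)=-p$.
2. The density of $V(p)$ is within $\omega(|p|)$ of $(1-\langle v,p\rangle)\varphi(v)$ in $L^1(\mathrm dv)$.
3. The map $p\mapsto\vartheta(|p|)p$ is $2$-Lipschitz.
4. If $V(p)$ and $V(p')$ use the same pair $(\xi,\alpha)$, then
$$
\mathbb E|V(p)-V(p')|^2\le C\big(|p-p'|+|p-p'|^2\big).
$$

**Lemma 4.2 (Target moments).** Under Assumptions 3.1 and 3.2, let $X\sim\pi_\lambda$ and let $x_*$ minimize $f+g_\lambda$. For $q\ge2$,
$$
(\mathbb E|b(X)|^q)^{1/q}\le2G+\sqrt{\tau_f+qL_f},\qquad\mathbb E|X-x_*|^4\le d(d+2)/m^2.
$$

Both lemmas are proved in Appendix A.

For a constant $A\ge1$, define the cost
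$$
\mathsf c(r)=A\,\mathbf 1_{\{r>0\}}+8\,(r^2/h)^{1/4}+mr^2.
$$
Let $\mathcal C(\mu,\nu)$ be the infimum of $\mathbb E\,\mathsf c(|X-Y|)$ over couplings of $\mu$ and $\nu$. When $mh\le1$,
$$
\mathsf d(\mu,\nu)\le2\sqrt{\mathcal C(\mu,\nu)},\qquad\mathsf c(r)\le(A+9)(1+r^2/h)\,\mathbf 1_{\{r>0\}}.\tag{4.1}
$$

**Proposition 4.3 (Contraction).** There is a universal $A$ such that, under Assumptions 3.1 and 3.2 and the condition $h(L_f+G^2)\le c$,
$$
\mathcal C(\mu Q,\nu Q)\le(1-cmh)\,\mathcal C(\mu,\nu),\qquad\mu,\nu\in\mathcal P_2.
$$

The proof is in Section 5.

### 4.2 The stationary residual

In this subsection, $U$ is any locally Lipschitz function such that $\pi\propto e^{-U}$ is a probability law with $\int|\nabla U|\,\mathrm d\pi<\infty$.

**Lemma 4.4 (Exact stationary identity).** Let $T$ be exponential with mean one. For every $v\in\mathbb R^d$ and every bounded $C^1$ function $\phi$ with bounded gradient,
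$$
\int\mathbb E\,\phi(x+Tv)\,\big(1-\langle v,\nabla U(x)\rangle\big)\,\pi(\mathrm dx)=\int\phi\,\mathrm d\pi.\tag{4.2}
$$

*Proof.* Put $\Phi(x)=\int_0^\infty e^{-t}\phi(x+tv)\,\mathrm dt$. Integration by parts in $t$ gives
$$
\langle v,\nabla\Phi\rangle=\Phi-\phi.
$$
The density of $\pi$ belongs to $W^{1,1}(\mathbb R^d)$, with gradient $-\pi\nabla U$. Integration by parts in $x$ therefore gives
$$
\int\Phi\,\langle v,\nabla U\rangle\,\mathrm d\pi=\int\langle v,\nabla\Phi\rangle\,\mathrm d\pi=\int(\Phi-\phi)\,\mathrm d\pi.
$$
Rearranging proves (4.2). ∎

**Lemma 4.5 (Residual bound).** Suppose that $\mathbb Eb(x)=\nabla U(x)$ almost everywhere. Let $X\sim\pi$, and suppose that $\mathbb E|b(X)|^{2k+1}\le S^{2k+1}$ and $8khS^2\le1$ for an integer $k\ge1$. Then
$$
\|\pi Q-\pi\|_1\le\eta:=\mathbb E\,\omega\big(\sqrt h\,|b(X)|\big)\le2e^{-k}.
$$

*Proof.* Take $\phi$ as in Lemma 4.4 with $|\phi|\le1$, and put $p=\sqrt h\,b(X)$. In
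$$
\int\phi\,\mathrm d(\pi Q)=\mathbb E\,\phi\big(X+\sqrt h\,TV(p)\big),
$$
replace the conditional density of $V(p)$ by $(1-\langle v,p\rangle)\varphi(v)$. By Lemma 4.1(2), the value changes by at most $\eta$. The new expression is affine in $b(X)$, so averaging over the oracle replaces $b(X)$ by $\nabla U(X)$. Applying (4.2) to $\sqrt h\,v$ and integrating against $\varphi(v)$ shows that it equals $\int\phi\,\mathrm d\pi$. This proves the first inequality.

For the second, $e^{-t}\le(k/(et))^k$ gives $\omega(s)\le3s(8ks^2/e)^k$. Hence
$$
\eta\le3\sqrt h\,S\,(8khS^2/e)^k\le\frac3{\sqrt8}\,e^{-k}.\qquad∎
$$

### 4.3 Proof of the fixed-smoothing theorem

*Proof of Theorem 3.3.* Condition (3.3) implies the step restriction of Proposition 4.3. It also gives $mh\le1$ and $d\le1/(mh)$.

*The residual in transport cost.* Take $k=\lceil4\ell\rceil$. By Lemma 4.2, the moment hypothesis of Lemma 4.5 holds for $\pi_\lambda$ with $S^2=C(R^2+L_f\ell)$. Condition (3.3) gives $8khS^2\le1$. Therefore
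$$
\|\pi_\lambda Q-\pi_\lambda\|_1\le2e^{-4\ell}.
$$
Since $|V(p)|\le|\xi|+|p|$ and $hS^2\le1$, the increment of a step started from $\pi_\lambda$ has fourth moment at most $C(hd)^2$. By Lemma 4.2, both $\pi_\lambda$ and $\pi_\lambda Q$ have fourth moment at most $C(d/m)^2$ about $x_*$. A maximal coupling of these laws, (4.1) and the Cauchy–Schwarz inequality now give
$$
\mathcal C(\pi_\lambda Q,\pi_\lambda)\le C\Big(1+\frac d{mh}\Big)e^{-2\ell}\le C(mh)^{-2}e^{-2\ell}.
$$

*The invariant law.* The drift grows at most linearly, so $Q$ maps $\mathcal P_2$ into itself. Proposition 4.3 and (4.1) yield
$$
\sum_{j\ge0}\mathsf d(\pi_\lambda Q^{j+1},\pi_\lambda Q^j)
\le\frac C{mh}\sqrt{\mathcal C(\pi_\lambda Q,\pi_\lambda)}
\le C(mh)^{-2}e^{-\ell}.\tag{4.3}
$$
Thus $\pi_\lambda Q^j$ converges in total variation and in $W_2$ to a law $\widehat\pi\in\mathcal P_2$ satisfying (3.4). Markov kernels are continuous in total variation, so $\widehat\pi$ is invariant. Proposition 4.3 gives uniqueness.

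*Convergence.* The same proposition and (4.1) give
$$
\mathsf d(\mu_0Q^N,\pi_\lambda Q^N)\le Ce^{-cmhN}\Big(1+h^{-1/2}W_2(\mu_0,\pi_\lambda)\Big).
$$
Adding the bound on $\mathsf d(\pi_\lambda Q^N,\pi_\lambda)$ from (4.3) proves (3.5). ∎

### 4.4 Proof of the end-to-end complexity theorem

*Proof of Theorem 3.4.* By (3.1), smoothing contributes at most $\varepsilon/3$.

Apply Theorem 3.3 with $\ell=c_0^{-1/3}\ell_\varepsilon$. The left side of (3.3) is at most $c_0^{1/3}$, so the condition holds for small $c_0$. Since $L_f\le R^2$,
$$
(mh)^{-1}\le\frac{2R^2\ell_\varepsilon^2}{c_0m}\le2c_0^{-1}e^{3\ell_\varepsilon}.
$$
The first term of (3.5) is therefore at most
$$
Cc_0^{-2}\exp\{-(c_0^{-1/3}-6)\ell_\varepsilon\}.
$$
As $\ell_\varepsilon\ge1$ and $\varepsilon\ge e^{-\ell_\varepsilon}$, this is at most $\varepsilon/3$ for a small universal $c_0$.

With $c_0$ fixed, we have $\log(1/(mh))\le C\ell_\varepsilon$. Also $\sqrt m\,W_2(\mu_0,\pi_\lambda)\le1+\sqrt m\,W_2(\mu_0,\pi)$. Hence (3.6) makes the second term of (3.5) at most $\varepsilon/3$. ∎

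### 4.5 Proof of the theorem without convexity

*Proof of Theorem 3.5.* We have $mh\le1$, and Lemma 4.5 gives $\|\pi Q-\pi\|_1\le\eta\le2e^{-k}$.

*Approximate densities.* Let $(X,X')$ be one step of (3.2) with $X\sim\pi$. Put $u_0=\mathrm d\mu_0/\mathrm d\pi$, and choose Borel functions $u_j:\mathbb R^d\to[0,M]$ with
$$
u_{j+1}(X')=\mathbb E[u_j(X)\mid X'].
$$
Then $(u_j\pi)Q=u_{j+1}\cdot(\pi Q)$, which is within $M\eta$ of $u_{j+1}\pi$. Consequently,
$$
\|\mu_N-u_N\pi\|_1\le NM\eta.\tag{4.4}
$$
Write $\sigma_j^2=\operatorname{Var}_\pi u_j$ and $\mathcal D_j=\mathbb E(u_{j+1}(X')-u_j(X))^2$. The variance of $u_{j+1}(X')$ is $\sigma_j^2-\mathcal D_j$. Changing the law of its argument from $\pi Q$ to $\pi$ gives
$$
\sigma_{j+1}^2\le\sigma_j^2-\mathcal D_j+M^2\eta.\tag{4.5}
$$

*A lower bound for the dissipation.* Set $T'=1+T$ and
$$
F_j(x)=u_{j+1}(x+\sqrt h\,T'\xi)-u_j(x),\qquad\mathcal E_j=\int\mathbb EF_j(x)^2\,\pi(\mathrm dx).
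$$
The event $\{\alpha\ge1/2,\ T\ge1\}$ has probability $1/(2e)$. Conditionally on it, the flight time has the law of $T'$, and the direction is $\xi-\vartheta(|p|)p$ with $p=\sqrt h\,b(X)$. Removing this shift changes the Gaussian density by at most $\vartheta(|p|)|p|\le\omega(|p|)$ in $L^1$. Thus
$$
2e\,\mathcal D_j\ge\mathcal E_j-M^2\eta.\tag{4.6}
$$

Let $w(x)=\mathbb Eu_{j+1}(x+\sqrt h\,T'\xi)$. Differentiating the Gaussian kernel and using $\mathbb E\xi=0$, we find
$$
w-u_j=\mathbb EF_j,\qquad\nabla w=\mathbb E\Big[\frac{\xi}{\sqrt h\,T'}\,F_j\Big].
$$
Apply Cauchy–Schwarz, in each unit direction for the second identity. Since $T'\ge1$, both $(w-u_j)^2$ and $h|\nabla w|^2$ are at most $\mathbb EF_j^2$. The Poincaré inequality now gives
$$
\sigma_j^2\le2\int(w-u_j)^2\mathrm d\pi+\frac2m\int|\nabla w|^2\mathrm d\pi\le\frac4{mh}\,\mathcal E_j.\tag{4.7}
$$

*Conclusion.* Combining (4.5)–(4.7),
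$$
\sigma_{j+1}^2\le\Big(1-\frac{mh}{8e}\Big)\sigma_j^2+2M^2\eta.
$$
Since $\sigma_0^2\le M$ and $mhN\ge k$, this implies
$$
\sigma_N^2\le Me^{-k/(8e)}+\frac{16eM^2\eta}{mh}.
$$
By (4.4), $\|\mu_N-\pi\|_1\le\sigma_N+2NM\eta$. Finally, $\eta\le2e^{-k}$, while $N$ and $1/(mh)$ are at most $9k^2S^2/m$. The lower bound on $k$ makes the sum at most $\varepsilon$. ∎

## 5 Contraction Estimates

This section proves Proposition 4.3. It suffices to construct, measurably in $x\ne y$, coupled steps $X',Y'$ from $x,y$ such that
$$
\mathbb E\,\mathsf c(|X'-Y'|)\le(1-cmh)\,\mathsf c(|x-y|).\tag{5.1}
$$
Chains at the same point take the same step.

### 5.1 The common part of the coupling

Put $z=x-y$, $r=|z|$ and $n=z/r$. Let
$$
\delta=h(L_f+G^2),\qquad D=\langle z,\nabla f(x)-\nabla f(y)\rangle\ge mr^2.
$$
Query the oracle at both points, and set $p=\sqrt h\,b(x)$ and $p'=\sqrt h\,b(y)$. Cocoercivity of $\nabla f$ gives
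$$
|p-p'|^2\le2hL_fD+8hG^2\le8\delta(1+D).\tag{5.2}
$$

The two steps share $T$ and $\alpha$, and use Gaussian vectors $\xi$ and $\xi'$. Each vector will be standard Gaussian conditionally on $(T,\alpha,p,p')$, so both steps have the correct law. We always take $\xi'=\xi$ when $\alpha<1/2$. Since (2.2) makes no reflection otherwise,
$$
Z:=X'-Y'=z+\sqrt h\,T(\xi-\xi')+\Gamma,\qquad\Gamma=\sqrt h\,T\big(V(p)-V(p')\big),\tag{5.3}
$$
where both directions in $\Gamma$ are computed from $(\xi,\alpha)$.

Lemma 4.1(1) and monotonicity of $\partial g_\lambda$ control the mean of $\Gamma$. Lemma 4.1(4) and (5.2) control its second moment. For $\delta\le1$, they give
$$
\mathbb E\langle z,\Gamma\rangle\le-hD,\qquad\mathbb E|\Gamma|^2\le C\sqrt\delta\,h(1+D).\tag{5.4}
$$

### 5.2 Distant points

Suppose that $r\ge\sqrt h$. On the event
$$
\mathcal B=\{\alpha\ge1/2,\ T|\langle\xi,n\rangle|\le1/4\},
$$
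take $\xi'=\xi-2\langle\xi,n\rangle n$. Elsewhere take $\xi'=\xi$. This preserves the Gaussian law, because $\mathcal B$ is invariant under the reflection. Now
$$
Z=(r+\sqrt h\,J)\,n+\Gamma,\qquad J=2T\langle\xi,n\rangle\mathbf 1_{\mathcal B}.
$$
The variable $J$ is symmetric, $|J|\le1/2$, and $c_1:=\mathbb E(-J)_+^2$ is a positive universal constant.

Use $|Z|\le(|Z|^2+\rho^2)/(2\rho)$ with $\rho=r+\sqrt h\,J\ge r/2$. This gives $|Z|\le\rho+\langle n,\Gamma\rangle+|\Gamma|^2/r$, and hence
$$
\mathbb E|Z|-r\le\frac{-hD+\mathbb E|\Gamma|^2}{r}.\tag{5.5}
$$
The triangle inequality gives $\sqrt h\,(-J)_+\le(r-|Z|)_++|\Gamma|$, so
$$
\mathbb E(r-|Z|)_+^2\ge\frac{c_1h}2-\mathbb E|\Gamma|^2.\tag{5.6}
$$
For every $t\ge0$, Taylor's formula gives
$$
\sqrt t\le\sqrt r+\frac{t-r}{2\sqrt r}-\frac{(r-t)_+^2}{8r^{3/2}}.
$$
Take $t=|Z|$ and insert (5.4)–(5.6). For sufficiently small $\delta$,
$$
\mathbb E\sqrt{|Z|}-\sqrt r
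\le r^{-3/2}\Big(-\frac{hD}2-\frac{c_1h}{16}+\frac58\mathbb E|\Gamma|^2\Big)
\le-\frac{mh}4\sqrt r.
$$
Expanding the square and using (5.4) again,
$$
\mathbb E|Z|^2\le r^2-2hD+\frac h2+2\mathbb E|\Gamma|^2\le(1-mh)r^2+h.
$$
Since $(r^2/h)^{1/4}\ge1$, the last two bounds imply
$$
\mathbb E\,\mathsf c(|Z|)-\mathsf c(r)\le-mh\Big[(r^2/h)^{1/4}+mr^2\Big]\le-\frac{mh}{A+8}\,\mathsf c(r).\tag{5.7}
$$

### 5.3 Nearby points

Suppose that $0<r<\sqrt h$. Then $D\le\delta$, and (5.2) gives $|p-p'|\le1/2$ for small $\delta$. On the event $\mathcal B'=\{\alpha\ge1/2,\ T\ge1\}$,
$$
Z=\sqrt h\,T(\xi-\xi'+a),\qquad a=\frac z{\sqrt h\,T}-\vartheta(|p|)p+\vartheta(|p'|)p'.
$$
By Lemma 4.1(3), $|a|\le2$ on $\mathcal B'$.

On this event, let $\xi$ and $\xi'$ agree orthogonally to $a$. Couple their components along $a$ so as to maximize the probability that $\xi'=\xi+a$. That probability is
$$
\mathbb P(|\xi_1|\ge|a|/2)\ge\mathbb P(|\xi_1|\ge1).
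$$
Outside $\mathcal B'$, take $\xi'=\xi$. The two vectors differ in only one direction, so the conditional mean of $|\xi-\xi'|^2$ is at most $4$. By (5.3) and (5.4), there are universal constants $c_2,C_2>0$ with
$$
\mathbb P(Z=0)\ge c_2,\qquad\mathbb E|Z|^2\le C_2h.
$$
Choose $A\ge1$ so that $c_2A/2\ge8C_2^{1/4}+C_2$. Since $mh\le1$,
$$
\mathbb E\,\mathsf c(|Z|)\le(1-c_2)A+8C_2^{1/4}+C_2\le(1-c_2/2)\,\mathsf c(r).
$$
Together with (5.7), this proves (5.1) and Proposition 4.3. ∎

## 6 The Exactness Threshold

This section proves Theorem 3.6.

### 6.1 An exact rule

Suppose that $hdG^2\le1$. For $|b|\le G$, let $V$ have density $1-\sqrt h\langle v,b\rangle$ with respect to the uniform law on the sphere of radius $\sqrt d$. This density is nonnegative and has total mass one. The uniform law has identity covariance, so $\mathbb EV=-\sqrt h\,b$.

Let $K_b$ be the law of $\sqrt h\,TV$, with $T$ an independent exponential variable of mean one. For $|b|>G$, put $K_b=\delta_{-hb}$. This is an Euler rule. Integrating (4.2), applied to $\sqrt h\,v$, over the sphere shows that it is exact for every $G$-Lipschitz $U$ with $\int e^{-U}<\infty$. Since $K_b$ is affine on $\{|b|\le G\}$, a bounded unbiased estimate of the gradient produces the same kernel.

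### 6.2 Exact rules are affine

We prove necessity in (a) together with (b). In case (a), put
$$
B=\{|b|<G\},\qquad\Lambda_0(b)=-\sqrt{G^2-|b|^2}.
$$
In case (b), put $G=\infty$, $B=\mathbb R^d$ and $\Lambda_0(b)=|b|^2/(m+L)$.

Let $\mathcal F$ consist of the functions $\Lambda=\Lambda_0+\psi$ with $\psi\in C_c^\infty(B)$ and $\sup\|\nabla^2\psi\|$ less than a small fixed number. For $\Lambda\in\mathcal F$, the gradient $\nabla\Lambda$ is a diffeomorphism of $B$ onto $\mathbb R^d$. The Legendre transform $U=\Lambda^*$ is smooth and belongs to the class in the theorem. Outside a compact set, it equals $G\sqrt{1+|x|^2}$ in case (a) and $(m+L)|x|^2/4$ in case (b).

Suppose that $(K_b)$ is exact for all these potentials. Fix $\zeta\in\mathbb R^d$ and define the bounded Borel function
$$
F(b)=\int e^{i\zeta\cdot z}K_b(\mathrm dz)-1.
$$
Exactness and the substitution $x=\nabla\Lambda(b)$ give
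$$
0=\int F(\nabla U)\,e^{-U+i\zeta\cdot x}\,\mathrm dx=\int_BF\,J_\Lambda\,\mathrm db,
\qquad J_\Lambda=e^{\Lambda-(b-i\zeta)\cdot\nabla\Lambda}\det\nabla^2\Lambda.\tag{6.1}
$$

For $\psi\in C_c^\infty(B)$ and small $t$, we have $\Lambda+t\psi\in\mathcal F$. Its transform $U_t$ equals $U$ outside a fixed compact set, and $\partial_tU_t|_{t=0}=-\psi(\nabla U)$.

First replace $F$ in the two integrals of (6.1) by a bounded smooth function $\Psi$. Differentiating in $t$ and integrating by parts in $x$ gives
$$
\int_B\Psi\;\partial_tJ_{\Lambda+t\psi}\big|_{t=0}\,\mathrm db=\int_B(\mathcal A_\Lambda\Psi)\,\psi\,J_\Lambda\,\mathrm db,\tag{6.2}
$$
where
$$
\mathcal A_\Lambda\Psi=\operatorname{tr}\big[(\nabla^2\Lambda)^{-1}\nabla^2\Psi\big]-(b-i\zeta)\cdot\nabla\Psi+\Psi.
$$
The derivative of $J_{\Lambda+t\psi}$ is smooth and compactly supported. By mollification, (6.2) therefore holds for $\Psi=F$, with the right side read distributionally. Its left side then vanishes by (6.1). Since $J_\Lambda$ is smooth and nowhere zero, $\mathcal A_\Lambda F=0$ in distributions.

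By elliptic regularity, $F$ agrees almost everywhere with a smooth function, which solves these equations pointwise. At a fixed $b$, the matrix $(\nabla^2\Lambda(b))^{-1}$ covers an open set of symmetric matrices as $\Lambda$ varies in $\mathcal F$. Hence
$$
\nabla^2F=0,\qquad F=(b-i\zeta)\cdot\nabla F.\tag{6.3}
$$

Choose a set $B'\subset B$ of full measure on which $F$ equals its affine version for every rational $\zeta$. Interpolate $K_b$ affinely at $d+1$ affinely independent points of $B'$. This gives a signed measure $\overline K$ and a vector measure $\mathsf H$, both with finite first moments. By (6.3) and continuity of Fourier transforms,
$$
K_b=\overline K-b\cdot\mathsf H\quad(b\in B'),\qquad
\int e^{i\zeta\cdot z}\,\mathrm d\overline K=1+i\zeta\cdot\int e^{i\zeta\cdot z}\,\mathrm d\mathsf H\quad(\zeta\in\mathbb R^d).
$$
In particular, $\overline K$ has total mass one, and Fourier inversion gives
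$$
\int\phi\,\mathrm d\overline K=\phi(0)+\int\nabla\phi\cdot\mathrm d\mathsf H,\qquad\phi\in C_c^\infty(\mathbb R^d).\tag{6.4}
$$

### 6.3 The positivity constraint

Each $K_b$ is nonnegative, and $B'$ is dense in $B$. Therefore $\overline K\ge0$, and the variation measure of $\mathsf H$ satisfies
$$
|\mathsf H|\le\overline K/G.
$$
The mean condition $\int z\,K_b(\mathrm dz)=-hb$ gives $\int z_i\,\mathrm d\mathsf H_j=h\delta_{ij}$. In case (b), $\mathsf H=0$, which contradicts $h>0$.

In case (a), apply (6.4) to nonnegative $1$-Lipschitz test functions that vanish at the origin and converge pointwise to $|z|$. Fatou's lemma yields
$$
\int|z|\,\mathrm d\overline K\le|\mathsf H|(\mathbb R^d)\le1/G.
$$
Consequently,
$$
hd=\int z\cdot\mathrm d\mathsf H\le\frac1G\int|z|\,\mathrm d\overline K\le\frac1{G^2}.
$$
This completes the proof of Theorem 3.6. ∎

## 7 Conclusion

The first-order bias of MYULA is not forced by its mean increment or by the absence of an acceptance step. A skewed direction and an exponential flight time reduce the bias to $O(e^{-c/\sqrt h})$ at the same oracle cost per iteration, and give $\widetilde O((\tau_f+G^2)/m)$ iterations with polylogarithmic accuracy dependence. For convex Lipschitz potentials, zero bias is possible exactly when $hdG^2\le1$. On the strongly convex class with $m<L_f$, zero bias is impossible. We have not determined the fastest decay of the bias that an Euler rule can achieve there.

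## Appendix A. Direction Estimates and Target Moments

### A.1 Direction estimates

*Proof of Lemma 4.1.* Put $s=|p|$, and let $[t]$ denote the projection of $t\in\mathbb R$ onto $[-1/2,1/2]$. Parts (1) and (2) are immediate for $p=0$, so assume $p\ne0$ in them. The reflection in (2.2) preserves $\varphi$ and reverses the sign of $\langle v,p\rangle$. Hence $\xi^p$ has density
$$
\big(1-[\langle v,p\rangle]\big)\varphi(v).\tag{A.1}
$$

(1) Gaussian integration by parts gives
$$
\mathbb E\xi^p=-\mathbb E\big(\xi\,[\langle\xi,p\rangle]\big)=-p\,\mathbb P(|\langle\xi,p\rangle|<1/2)=-(1-\vartheta(s))p.
$$
Thus $\mathbb EV(p)=-p$.

(2) The $L^1$ distance between (A.1) and $(1-\langle v,p\rangle)\varphi(v)$ is
$$
\mathbb E(s|\xi_1|-1/2)_+\le s\,\mathbb E\big[|\xi_1|;\ |\xi_1|>1/(2s)\big]\le s\,e^{-1/(8s^2)}.
$$
The derivative of (A.1) in the direction $p/s$ has $L^1$ norm at most
$$
\tfrac32\mathbb E|\xi_1|+s\,\mathbb P\big(|\xi_1|<1/(2s)\big)\le2.
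$$
Translation by $\vartheta(s)p$ therefore changes the density by at most $2s\vartheta(s)$. The two errors sum to at most $\omega(s)$.

(3) The Jacobian has eigenvalues $\vartheta(s)$ and $\vartheta(s)+s\vartheta'(s)$. With $t=1/(2s)$, we have $s\vartheta'(s)=\sqrt{2/\pi}\,te^{-t^2/2}\le1$. Both eigenvalues lie in $[0,2]$.

(4) By (3), it suffices to prove $\mathbb E|\xi^p-\xi^{p'}|^2\le C|p-p'|$. Let $n,n'$ be the unit directions of $p,p'$, chosen arbitrarily for a zero vector.

Given $\xi$, exactly one reflection occurs with probability at most $|\langle\xi,p-p'\rangle|$. In that case the squared difference is at most $4\langle\xi,n\rangle^2+4\langle\xi,n'\rangle^2$. By Cauchy–Schwarz, the contribution to the expectation is at most $C|p-p'|$.

Both reflections occur with probability at most $|\langle\xi,p\rangle|$. In that case
$$
|\xi^p-\xi^{p'}|\le2|\langle\xi,n-n'\rangle|+2|\langle\xi,n'\rangle|\,|n-n'|,
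$$
so the contribution is at most $C|p||n-n'|^2$. Since $|p||n-n'|\le2|p-p'|$ and $|n-n'|\le2$, this is also at most $C|p-p'|$. ∎

### A.2 Target moments

*Proof of Lemma 4.2.* The first estimate follows the argument of [22, Appendix A.1], which also applies at $\lambda=0$. The law $\pi_\lambda$ has Gaussian tails, so we may integrate by parts against polynomially growing fields. The field $|\nabla f|^{q-2}\nabla f$ gives
$$
\mathbb E|\nabla f(X)|^q\le(\tau_f+qL_f)\,\mathbb E|\nabla f(X)|^{q-2}+G\,\mathbb E|\nabla f(X)|^{q-1}.
$$
By Hölder's inequality, $a=(\mathbb E|\nabla f(X)|^q)^{1/q}$ satisfies $a^2\le\tau_f+qL_f+Ga$. Thus $a\le G+\sqrt{\tau_f+qL_f}$. Adding $|\gamma|\le G$ proves the first bound.

Strong convexity gives $\langle\nabla(f+g_\lambda)(x),x-x_*\rangle\ge m|x-x_*|^2$ almost everywhere. The fields $x-x_*$ and $|x-x_*|^2(x-x_*)$ then give
$$
m\,\mathbb E|X-x_*|^2\le d,\qquad m\,\mathbb E|X-x_*|^4\le(d+2)\,\mathbb E|X-x_*|^2.
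$$
These imply the second bound, which is standard; see, for example, [3]. ∎
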